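\documentclass[leqno,12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\newtheorem{assumption}[definition]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\proof}{\noindent{\bf Proof: }}
\newcommand{\pf}{\hfill$\bullet$\medskip}

\title{An Elementary Verification Proof for Public Private Partnership Contracts with Absorbing Boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
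\maketitle

\begin{abstract}
In a Public Private Partnership, a public entity pays a rent to a consortium whose effort it cannot see. The main theorem of Hajjej, Hillairet, Mnif and Pontier (2017) identifies the public value with the solution of a Hamilton-Jacobi-Bellman (HJB) equation on an interval, and gives an optimal feedback contract when the maximizing effort has bounded variation. We give a short and self-contained proof, under the same assumptions, with the state absorbed at the ends of the interval. One differential inequality solves the HJB equation, one $L^1$ estimate solves the state equation, and one identity gives optimality. Bounded variation is not needed to identify the value. Absorption is not part of the original wording: we show that the identification is false if the state is read instead as the consortium's value of a perpetual contract. For the square root utility, we also solve the HJB equation in closed form.
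\end{abstract}

{\itshape Keywords:} Public Private Partnership, moral hazard, HJB equation, shooting method, strong solution.

\section{Introduction}

Under a Public Private Partnership (PPP), a private consortium builds and maintains an infrastructure in exchange for a rent. The public sees the social value of the project, but not the effort which produces it, so the rent has to provide incentives. Following Sannikov \cite{San}, such problems are treated by taking the continuation value of the agent as the state of a stochastic control problem.

Hajjej et al.\ \cite{HHMP} apply this method to PPP contracts. Their main result, Theorem 3.6, states that the HJB equation with two Dirichlet conditions has a unique classical solution $w$. It adds that, if the maximizing effort has bounded variation, then the feedback state equation has a unique strong solution, the feedback contract is optimal, and $w$ is the public value. The two substantial steps are imported. The solution $w$ comes from the general regularity theorem of Strulovici and Szydlowski \cite{SS}. The state process comes from the pathwise uniqueness theorem of Nakao \cite{Nakao}, which yields a strong solution once combined with weak existence and the theorem of Yamada and Watanabe \cite{YW}. In the later papers \cite{HHM1,HHM2}, the public may stop the contract, and the verification theorems take a smooth solution as given. Possama\"i and Touzi \cite{PT} treat Sannikov's free boundary problem by viscosity methods.

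In this paper we prove both steps directly, from It\^o calculus and the existence theory for ordinary and stochastic differential equations with Lipschitz coefficients. In each step, a single inequality gives existence and uniqueness together. We use no general theorem on boundary value problems, no weak solution, no local time, no measurable selection, and none of the lemmas of \cite{HHMP}. The conclusion is slightly stronger: $w$ is $C^2$ up to the boundary, and it equals the value whether or not the effort has bounded variation.

One point of the statement has to be corrected. The feedback is defined on a bounded interval, and the state reaches the ends of this interval in finite time. What happens next is not specified in \cite{HHMP}. We let the state be absorbed, the public then receiving the Dirichlet data, and we prove every assertion of the theorem for this problem. If one requires instead that the initial state be the consortium's value of a perpetual contract, as the model of \cite{HHMP} intends, then the equality between $w$ and the public value is false (Proposition \ref{false}).

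The ideas that we combine are known. Solving the HJB equation for $w''$ is done in \cite{San,SS}, and Sannikov \cite{San} shoots on the initial slope. For the state equation, the removal of the drift goes back to Zvonkin \cite{Zvonkin}, the test function is of the type used in \cite{YW}, and the use of convex combinations of two solutions is due to Le Gall \cite{LeGall}. The results closest to our $L^1$ estimate are the stability bounds of Hashimoto and Tsuchiya \cite{HT} and of Ngo and Taguchi \cite{NT}. As in Champagnat and Jabin \cite{CJ}, we use such a bound to build the solution as the limit of a Cauchy sequence.

Section \ref{sec2} sets up the control problem and Section \ref{sec3} proves the theorem. Section \ref{sec4}, which the proof does not use, gives an explicit solution and explains why the correction is needed.

\section{The Public Private Partnership model}\label{sec2}

Let $W$ be a Brownian motion and $\mathbb F$ its augmented filtration. We fix a discount rate $\delta>0$, a cost rate $k>0$, a volatility $\sigma>0$ and a maximal rent $\bar r>k$.

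\subsection{Rent, effort and objective functions}

The consortium has a utility $U$. An effort $a\ge0$ costs it $h(a)$ and adds $\varphi(a)$ to the drift of the social value. The hypotheses are those of \cite[Assumption 2.2]{HHMP}.

\begin{assumption}\label{hyp} The functions $U,\varphi,h$ are continuous on $\R^+$, differentiable on $(0,\infty)$, and vanish at $0$. Moreover:
\begin{itemize}
\item $U$ is increasing and strictly concave, with $U'(0)=\infty$ and $U'(\infty)=0$;
\item $\varphi$ is increasing and strictly concave, with $\varphi'(0)<\infty$ and $\varphi'(\infty)=1$;
\item $h$ is convex, with $h'(0)>0$ and $h'(\infty)=\infty$;
\item $h\circ\psi^{-1}$ is convex, where $\psi:=\frac12(h'/\varphi')^2$.
\end{itemize}
\end{assumption}

A pair $u=(r,a)$ of a rent and an effort ranges over the compact set
$$\cC:=\{(r,a)\in[k,\bar r]\times\R^+:\ h(a)\le U(r-k)\}.$$
On $\cC$ we consider the continuous functions
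$$f(u):=\varphi(a)-r+k,\qquad m(u):=U(r-k)-h(a),\qquad \gamma(a):=\sigma\frac{h'(a)}{\varphi'(a)}\ge\gamma(0)>0 .$$
The set $\cA$ of contracts consists of the progressively measurable processes $u_t=(R_t,A_t)$ with values in $\cC$. The objective functions of the public and of the consortium are
$$J^P(u):=\E\int_0^\infty e^{-\delta t}f(u_t)\,dt,\qquad J^C(u):=\E\int_0^\infty e^{-\delta t}m(u_t)\,dt .$$

\subsection{State process and public value function}

Put
\begin{equation}\label{const}
\mu:=\frac{\varphi'(0)}{h'(0)},\qquad s_0:=(U')^{-1}(1/\mu),\qquad \bar x:=\frac{U(s_0)}{\delta},
\end{equation}
and
$$M:=\max_{\cC}f=\max_{0\le s\le\bar r-k}\big(\varphi\circ h^{-1}\circ U(s)-s\big).$$
This maximum is attained at a point $\hat u=(\hat r,\hat a)$ with $m(\hat u)=0$, and $M>0$ since $U'(0)=\infty$.

In \cite{HHMP}, incentive compatibility is encoded in the dynamics of the state,
\begin{equation}\label{state}
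dV_t=\big(\delta V_t-m(u_t)\big)dt+\gamma(A_t)\,dW_t,\qquad V_0=x\in[0,\bar x].
\end{equation}
We start from this reduced problem. Given $u\in\cA$, we stop the solution of the linear equation \eqref{state} at
$$\tau:=\inf\{t\ge0:\ V_t\notin(0,\bar x)\}.$$
Let $\cA(x)$ be the set of contracts which, from time $\tau$ on, are equal to $\hat u$ if $V_\tau=0$ and to $(k,0)$ if $V_\tau=\bar x$. There is no restriction before $\tau$. The public value function is
\begin{equation}\label{value}
v(x):=\sup_{u\in\cA(x)}J^P(u).
\end{equation}

\begin{remark}
The rule after $\tau$ is our only addition to the reduced problem. The constant contracts $\hat u$ and $(k,0)$ are worth $M/\delta$ and $0$ to the public. They are the ones from which \cite[Lemmas 3.5 and 3.1]{HHMP} obtain the boundary values. It is equivalent to end the contract at $\tau$ and to pay these values to the public.
\end{remark}

\section{Optimal contract and value function for the public}\label{sec3}

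The HJB equation and the boundary conditions of \cite{HHMP} are
\begin{equation}\label{hjb}
\sup_{u\in\cC}\Big[\tfrac12\gamma(a)^2w''(x)+\big(\delta x-m(u)\big)w'(x)-\delta w(x)+f(u)\Big]=0,
\end{equation}
\begin{equation}\label{bc}
w(0)=M/\delta,\qquad w(\bar x)=0 .
\end{equation}
We solve this problem in Subsection \ref{subHJB}, then the state equation in Subsection \ref{subSDE}, and we put the two together in Subsection \ref{subVerif}.

\subsection{Solving the HJB equation}\label{subHJB}

\begin{proposition}\label{ode}
Under Assumption \ref{hyp}, problem \eqref{hjb}--\eqref{bc} has exactly one solution $w$ in $C^2((0,\bar x))\cap C^0([0,\bar x])$. It belongs to $C^2([0,\bar x])$.
\end{proposition}

\proof Equation \eqref{hjb} says that all the brackets are non-positive and that one of them vanishes. Dividing each bracket by $\frac12\gamma(a)^2$ does not affect this property. Hence \eqref{hjb} is equivalent to
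\begin{equation}\label{normal}
w''=F(x,w,w'),\qquad F(x,y,p):=\min_{u\in\cC}\frac{\delta y-(\delta x-m(u))p-f(u)}{\frac12\gamma(a)^2}.
\end{equation}
On $[0,\bar x]\times\R^2$, the function $F$ is continuous, non-decreasing in $y$, and Lipschitz in $(y,p)$ with some constant $L$. So every local solution extends to a $C^2$ solution on $[0,\bar x]$. Those which take the value $M/\delta$ at $0$ form a family $(w_p)_{p\in\R}$, depending continuously on $p=w_p'(0)$. We must show that $w_p(\bar x)=0$ for exactly one $p$.

Let $p>q$ and $d:=w_p-w_q$. As long as $d'$ remains positive we have $d\ge0$, hence $d''\ge-Ld'$, hence $d'(x)\ge(p-q)e^{-Lx}$. Thus $d'$ has no first zero, and
$$w_p(\bar x)-w_q(\bar x)\ge\bar x\,e^{-L\bar x}\,(p-q).$$
The continuous map $p\mapsto w_p(\bar x)$ is therefore a bijection of $\R$.
\pf

\subsection{Solving the state equation}\label{subSDE}

In this subsection, $W$ may be a Brownian motion for any filtration satisfying the usual conditions. We write $\|\cdot\|_1$ for the norm of $L^1(\R)$. The following lemma is the one-dimensional case of Krylov's estimate \cite{Krylov}.

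\begin{lemma}\label{occ}
Let $dZ_t=\alpha_tdt+\theta_tdW_t$, with $Z_0$ constant, $|\alpha|\le C$ and $0<c\le\theta\le C$. There is $K=K(c,C,T)$ such that, for every Borel function $g\ge0$,
\begin{equation}\label{krylov}
\E\int_0^Tg(Z_t)\,dt\le K\|g\|_1 .
\end{equation}
Moreover, It\^o's formula holds for $S(Z)$ whenever $S$ is $C^1$ and $S'$ is Lipschitz with $S''\in L^1(\R)$.
\end{lemma}

\proof By regularity of finite measures on $\R$, we may take $g$ continuous with compact support. Choose $G$ with $G''=g$ and $|G'|\le\|g\|_1$. It\^o's formula gives
$$\frac{c^2}2\,\E\int_0^Tg(Z_t)\,dt\le\|g\|_1\big(\E|Z_T-Z_0|+CT\big)\le\|g\|_1\big(2CT+C\sqrt T\big).$$
For the last claim, mollify $S$. Then $S_n\to S$ and $S_n'\to S'$ uniformly, and $S_n''\to S''$ in $L^1(\R)$. By \eqref{krylov}, each term of It\^o's formula converges.
\pf

\begin{proposition}\label{sde}
Let $\beta,\kappa:(0,\bar x)\to\R$, with $\beta$ bounded and Borel, $\kappa$ of bounded variation and $\inf\kappa>0$. For every $x\in[0,\bar x]$, the equation
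$$dV_t=\beta(V_t)\,dt+\kappa(V_t)\,dW_t,\qquad V_0=x,$$
with absorption at $0$ and $\bar x$, has exactly one continuous adapted solution. This solution is adapted to the augmented filtration of $W$.
\end{proposition}

\proof It is enough to work on a fixed interval $[0,T]$.

\smallskip\noindent(i) {\it Removal of the drift.} Extend $\beta$ by $0$ and $\kappa$ by $1$ outside $(0,\bar x)$. Define $S$ by $S(0)=0$ and $S'(y)=\exp(-2\int_0^y\beta/\kappa^2)$, so that $\beta S'+\frac12\kappa^2S''=0$ almost everywhere. Lemma \ref{occ} applies to $S$ and to $S^{-1}$. It also covers a stopped process, which can be prolonged by Brownian increments. So $V$ is a solution if and only if $Z=S(V)$ solves
$$dZ_t=\Sigma(Z_t)\,dW_t,\qquad \Sigma:=(S'\kappa)\circ S^{-1},$$
with $Z_0=S(x)$ and absorption at $0$ and $S(\bar x)$. The function $\Sigma$ takes its values in some $[c,C]\subset(0,\infty)$ and has a finite total variation $\Lambda$ on $\R$. Its mollifications $\Sigma_n$ at scale $1/n$ are smooth and Lipschitz, take their values in $[c,C]$, and satisfy $\|\Sigma_n'\|_1\le\Lambda$ and $\|\Sigma_n-\Sigma\|_1\le\Lambda/n$.

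\smallskip\noindent(ii) {\it Two approximate solutions are close.} Let $\cZ$ be the convex set of martingales $Z=S(x)+\int_0^\cdot\theta_t\,dW_t$ with $c\le\theta\le C$. By \eqref{krylov},
\begin{equation}\label{unif}
\E\int_0^T|\Sigma_n-\Sigma|(Z_t)\,dt\le K\Lambda/n\qquad\mbox{for all }Z\in\cZ .
\end{equation}
For a stopping time $\rho\le T$, define the error $e_\rho(Z):=\E\int_0^\rho|\theta_t-\Sigma(Z_t)|\,dt$. We claim that if $Z,\tilde Z\in\cZ$ both have error at most $\eps>0$, then
\begin{equation}\label{key}
\E|Z_\rho-\tilde Z_\rho|\le\sqrt\eps+\frac{C(2+K\Lambda)}{2\log(1+\eps^{-1/2})}.
\end{equation}
Put $D:=Z-\tilde Z$. For $0\le\nu\le1$, the process $\tilde Z+\nu D$ belongs to $\cZ$. Hence, by \eqref{krylov},
$$\E\int_0^T\frac{|\Sigma_n(Z_t)-\Sigma_n(\tilde Z_t)|}{\eps+|D_t|}\,dt\le\int_0^1\E\int_0^T|\Sigma_n'|(\tilde Z_t+\nu D_t)\,dt\,d\nu\le K\Lambda .$$
By \eqref{unif}, the left-hand side is still at most $K\Lambda$ with $\Sigma$ in place of $\Sigma_n$. Define $G$ by $G(0)=G'(0)=0$ and $G''(y)=1/(\eps+|y|)$. We have
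$$(\theta-\tilde\theta)^2\le C\big(|\theta-\Sigma(Z)|+|\Sigma(Z)-\Sigma(\tilde Z)|+|\Sigma(\tilde Z)-\tilde\theta|\big),$$
so It\^o's formula gives $\E\, G(D_\rho)\le\frac C2(1+K\Lambda+1)$. Finally $G$ is even, convex and non-negative, so that
$$G(y)\ge(|y|-\sqrt\eps)\,G'(\sqrt\eps)=(|y|-\sqrt\eps)\log(1+\eps^{-1/2}).$$
This proves \eqref{key}.

\smallskip\noindent(iii) {\it Uniqueness.} Take two solutions, with absorption times $\tau$ and $\tilde\tau$, and prolong them into elements of $\cZ$. For $\rho=t\wedge\tau\wedge\tilde\tau$ both errors vanish. Letting $\eps\to0$ in \eqref{key}, we see that the solutions agree up to $\tau\wedge\tilde\tau$. They are then absorbed together.

\smallskip\noindent(iv) {\it Existence.} Let $Z^n\in\cZ$ solve the Lipschitz equation $dZ^n=\Sigma_n(Z^n)dW$. By \eqref{unif}, $e_T(Z^n)\to0$. By \eqref{key}, $(Z^n_T)$ is a Cauchy sequence in $L^1$, hence in $L^2$ since it is bounded in $L^4$. By the It\^o isometry, the integrands converge in $L^2(dt\otimes d\mathbb P)$ to that of some $Z\in\cZ$, adapted to the augmented filtration of $W$. The functional $e_T$ is continuous for this convergence: this is clear with $\Sigma_n$ in place of $\Sigma$, and \eqref{unif} is uniform on $\cZ$. Thus $e_T(Z)=0$, and it remains to stop $Z$ at $0$ and $S(\bar x)$.
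\pf

\subsection{The verification theorem}\label{subVerif}

We can now state and prove \cite[Theorem 3.6]{HHMP} for the absorbed problem.

\begin{theorem}\label{main}
Suppose Assumption \ref{hyp}, and let $v$ be the value function \eqref{value} of the problem with absorption.
\begin{enumerate}
\item[(i)] Problem \eqref{hjb}--\eqref{bc} has a unique solution $w$ in $C^2((0,\bar x))\cap C^0([0,\bar x])$, and $v=w$ on $[0,\bar x]$.
\item[(ii)] For $0<y<\bar x$, let $u^*(y)=(r^*(y),a^*(y))$ attain the supremum in \eqref{hjb} at $y$. Put $u^*(0):=\hat u$ and $u^*(\bar x):=(k,0)$. If $a^*$ has bounded variation, then for every $x\in[0,\bar x]$ the equation
\begin{equation}\label{closed}
dV_t=\big(\delta V_t-m(u^*(V_t))\big)dt+\gamma(a^*(V_t))\,dW_t,\qquad V_0=x,
\end{equation}
with absorption at $0$ and $\bar x$, has a unique strong solution $V^*$. The contract $(R^*,A^*):=u^*(V^*)$ is optimal in $\cA(x)$. If moreover the maximizer is unique at each $y$, it is the only optimal contract, up to $dt\otimes d\mathbb P$-null sets.
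\end{enumerate}
\end{theorem}

\proof Proposition \ref{ode} provides $w$. Denote by $H(x,u)$ the bracket in \eqref{hjb}. It is continuous on $[0,\bar x]\times\cC$, and $\max_uH(x,u)=0$ for every $x$.

\medskip\noindent\underline{Step 1: an identity for $J^P$.}
Let $u\in\cA(x)$. By \eqref{bc} and the definition of $\cA(x)$,
$$J^P(u)=\E\Big[\int_0^\tau e^{-\delta t}f(u_t)\,dt+e^{-\delta\tau}w(V_\tau)\mathbf 1_{\tau<\infty}\Big].$$
Apply It\^o's formula to $e^{-\delta t}w(V_t)$ up to $\tau\wedge T$, take expectations and let $T\to\infty$. All the functions involved are bounded, and we get
\begin{equation}\label{identity}
J^P(u)=w(x)+\E\int_0^\tau e^{-\delta t}H(V_t,u_t)\,dt .
\end{equation}

\noindent\underline{Step 2: $v=w$.}
Since $H\le0$, \eqref{identity} gives $v\le w$. Let $\eps>0$. Cut $(0,\bar x)$ into finitely many short intervals, and use on each of them a maximizer of $H$ at one of its points. By uniform continuity, this gives a step function $\pi$ with $H(y,\pi(y))\ge-\eps$ for all $y$. Proposition \ref{sde} applies to the feedback $\pi$. By \eqref{identity}, the resulting contract of $\cA(x)$ is worth at least $w(x)-\eps/\delta$. Hence $v=w$.

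\medskip\noindent\underline{Step 3: the optimal contract.}
For each $p$, the function $r\mapsto-pU(r-k)-r$ is strictly concave or strictly decreasing. Its maximizer $r_0(p)$ on $[k,\bar r]$ is unique, hence continuous in $p$. Maximizing over $r$ with $a=a^*(y)$ fixed, we find
\begin{equation}\label{rstar}
r^*(y)=\max\big\{r_0(w'(y)),\ k+U^{-1}(h(a^*(y)))\big\},\qquad 0<y<\bar x .
\end{equation}
So the drift of \eqref{closed} is bounded and Borel. The volatility $\gamma\circ a^*$ has bounded variation. (This is immediate if $h$ and $\varphi$ are $C^2$ on $\R^+$, since $\gamma$ is then locally Lipschitz. Appendix \ref{app} covers the general case.) Proposition \ref{sde} now gives $V^*$. The integrand in \eqref{identity} vanishes for $u=u^*(V^*)$, so this contract is optimal.

Conversely, by \eqref{identity}, any optimal contract satisfies $H(V_t,u_t)=0$ almost everywhere before $\tau$. If the maximizer is unique, then $u_t=u^*(V_t)$. So $V$ solves \eqref{closed}, and $V=V^*$.
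\pf

\subsection{Back to the information of the public}

The public only observes the social value $X_t=X_0+\int_0^t(\varphi(A_s)+k)ds+\sigma W_t$, with $X_0$ constant. Let $\mathbb F^X$ be its augmented filtration. As in \cite[Proposition 3.7]{HHMP}, this information is enough to pay the optimal rent.

\begin{corollary}
If $a^*$ has bounded variation, then $\mathbb F^X=\mathbb F$ under the contract $(R^*,A^*)$ of Theorem \ref{main}.
\end{corollary}

\proof By Girsanov's theorem, $B:=(X-X_0)/\sigma$ is an $\mathbb F$-Brownian motion on $[0,T]$ under an equivalent probability. Written in terms of $B$, equation \eqref{closed} has the same volatility and another bounded Borel drift. By Proposition \ref{sde}, $V^*$ is $\mathbb F^X$-adapted. So are $R^*$ and $A^*$, and therefore $W$.
\pf

\section{The role of the boundary conditions}\label{sec4}

We use the variables $\xi=U(r-k)$ and $\eta=h(a)$. The set $\cC$ becomes the triangle $0\le\eta\le\xi\le U(\bar r-k)$, and
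\begin{equation}\label{var}
m=\xi-\eta,\qquad f=\Phi(\eta)-U^{-1}(\xi),\qquad \Phi:=\varphi\circ h^{-1}.
\end{equation}
The function $\Phi$ is strictly concave with $\Phi'(0)=\mu$, so that $\Phi(\eta)\le\mu\eta$.

\subsection{An explicit solution}

\begin{proposition}\label{explicit}
Suppose Assumption \ref{hyp} with $U(s)=\sqrt s$. The solution of \eqref{hjb}--\eqref{bc} is
$$w(x)=\frac M\delta\Big(1-\frac x{\bar x}\Big),$$
and the only maximizer in \eqref{hjb} is the constant pair $\hat u$.
\end{proposition}

\proof Here $\delta\bar x=\mu/2$. The proposed function has slope $-\lambda$, where $\lambda:=2M/\mu$, and the bracket in \eqref{hjb} equals $f+\lambda m-M$. The pair $\hat u$ corresponds to $\xi=\eta=\hat\xi$, where $\hat\xi>0$ maximizes $\Phi(\xi)-\xi^2$ on $[0,U(\bar r-k)]$. Therefore $\Phi'(\hat\xi)\ge2\hat\xi$, and $(\Phi'(\hat\xi)-2\hat\xi)(\xi-\hat\xi)\le0$ on this interval. Also $M<\mu\hat\xi$, so $\lambda<2\hat\xi$. By strict concavity of $f$,
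$$f-M\le\Phi'(\hat\xi)(\eta-\hat\xi)-2\hat\xi(\xi-\hat\xi)\le-\Phi'(\hat\xi)\,m\le-\lambda m,$$
with equality throughout exactly at $\hat u$.
\pf

\begin{remark}
This utility is the one used in the numerical study of \cite[Section 4]{HHMP}. The dependence on $\sigma$ reported there is thus not a property of \eqref{hjb}--\eqref{bc}. That study relies on the formula $r^*=r_0(w')$ of \cite[Proposition 3.2]{HHMP}, which omits the second term of \eqref{rstar}. In the present case it gives $k+\lambda^2/4$, which is smaller than $\hat r$.
\end{remark}

\subsection{Why the statement needs a correction}

\begin{proposition}\label{false}
Suppose Assumption \ref{hyp}.
\begin{enumerate}
\item[(i)] For every contract and every $x\in[0,\bar x]$, $\E\,\tau<\infty$.
\item[(ii)] Let $\tilde v(x)$ be the supremum of $J^P$ over any family of contracts $u\in\cA$ such that $J^C(u)=x$. Then $x_0:=\bar x-s_0/(\delta\mu)$ belongs to $(0,\bar x)$, and $\tilde v(x)<0\le w(x)$ for $x_0<x\le\bar x$.
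\end{enumerate}
\end{proposition}

\proof (i) Since $\gamma\ge\gamma(0)>0$, the drift of $e^{NV_t}$ is at least $1$ before $\tau$ when $N$ is large. Hence $\E\,\tau\le e^{N\bar x}$.

(ii) We have $0<s_0/\mu=s_0U'(s_0)<U(s_0)$, so $x_0\in(0,\bar x)$. By \eqref{const} and concavity, $\mu U(s)-s\le\mu U(s_0)-s_0=\mu\delta x_0$ for all $s\ge0$. Together with $\varphi\le\mu h$, this gives $f+\mu m\le\mu\delta x_0$ on $\cC$. After integration, $J^P(u)\le\mu(x_0-J^C(u))$, so $\tilde v(x)\le\mu(x_0-x)<0$. On the other hand $w=v\ge0$, as one sees by using $(k,0)$ until $\tau$.
\pf

By (i), equation \eqref{closed} does not define a contract for all times without a rule at the boundary. By (ii), no rule which delivers the value $x$ to the consortium can make $w$ the public value on the whole interval, however incentive compatibility is defined. The bound on $J^P$ already appears in the proof of \cite[Proposition 3.4]{HHMP}. It is combined there with a lower bound obtained from the contract $(k,0)$, but that contract gives the consortium $0$ and not $x$. Dropping both absorption and the constraint $J^C(u)=x$ does not help either: the supremum of $J^P$ over $\cA$ is $M/\delta$ for every $x$, whereas $w(\bar x)=0$.

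\subsection*{Conclusion}
With absorption at the boundary, the verification theorem of \cite{HHMP} follows from a monotone shooting argument, the estimate \eqref{key} and the identity \eqref{identity}. Bounded variation of the effort serves only to construct an exactly optimal contract. The boundary values \eqref{bc} are not compatible with a perpetual contract which keeps its promise to the consortium. For such contracts, the retirement conditions studied in \cite{San,PT} are the natural replacement.

\appendix
\section{Appendix: bounded variation of the volatility}\label{app}

We show that, under Assumption \ref{hyp} alone, $\gamma\circ a^*$ has bounded variation whenever $a^*$ has. This is needed only when $\gamma$ is not locally Lipschitz, and it is the only place where the convexity of $h\circ\psi^{-1}$ is used.

Suppose first that $w''$ vanishes at some point of $[0,\bar x]$. We argue as in \cite{San}. For an affine function $\ell$, the quantity $F(x,\ell(x),\ell')$ does not depend on $x$. So the tangent to $w$ at that point solves \eqref{normal}, and $w$ is affine by uniqueness. Then $H$ does not depend on $x$, and it is strictly concave in the variables \eqref{var}. Thus $a^*$ is constant on $(0,\bar x)$.

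Suppose now that $w''$ has no zero. Since $\frac12\gamma(\hat a)^2w''(0)=H(0,\hat u)\le0$, we have $w''\le-2c$ on $[0,\bar x]$ for some $c>0$. The function $\chi:=\gamma^2\circ h^{-1}=2\sigma^2(h\circ\psi^{-1})^{-1}$ is increasing and concave. Let $0<x<\bar x$ and $\eta=h(a^*(x))$. The inequality $H(x,u^*(x))\ge H(x,(r^*(x),0))$ gives
$$\chi(\eta)-\chi(0)\le\frac{\Phi(\eta)+w'(x)\eta}{c}\le K_1\eta,\qquad K_1:=\frac{\mu+\max|w'|}{c}.$$
By concavity, $0\le\chi(\eta)-\chi(\eta')\le K_1(\eta-\eta')$ for all $\eta'\in[0,\eta]$. So $\chi$ is Lipschitz on the set $h(a^*((0,\bar x)))$. Since $h$ is locally Lipschitz, $(\gamma\circ a^*)^2=\chi\circ h\circ a^*$ has bounded variation. So has $\gamma\circ a^*$, because $\gamma\ge\gamma(0)>0$.

\end{document}
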